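\documentclass[]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathfrak{E}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sX}{\mathsf{X}}
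\newcommand{\sL}{\mathsf{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{\large\bf ON EVENTUAL MONOTONICITY OF LOGARITHMIC ENERGY\\
FOR SQUARE SAMPLE COVARIANCE MATRICES\\ WITH REGULAR ENTRIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Marchenko--Pastur case of the dimensional monotonicity problem of Chafa\"i, Dadoun, and Youssef \cite{CDY}. Consider square matrices whose standardised i.i.d.\ entries have all moments and a density in $L^{1+\gamma}$, $\gamma>0$, on $\R$ or on $\C$. We prove that the penalised logarithmic energy of the mean sample covariance spectrum has a complete asymptotic expansion with an explicit leading term, and is strictly decreasing and strictly convex beyond a dimension threshold. Counterexamples in the same class show that no threshold works for all entry laws.
\end{abstract}

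\section{Introduction}

\subsection{Background}

When a limit law optimises a natural functional, one can ask whether the functional is monotone along the approximating sequence. For entropy and the central limit theorem it is \cite{ABBN}. In random matrix theory the natural functional is logarithmic energy in an external field, whose minimisers include the three classical limit laws \cite{AGZ,HiaiPetz}, and the sequence is indexed by the dimension.

Chafa\"i, Dadoun, and Youssef \cite{CDY} asked whether this energy, evaluated at the mean spectral distribution, decreases with the dimension for Wigner, i.i.d., and square sample covariance matrices. They confirmed it for the three complex Gaussian models. Assiotis \cite{Assiotis} then answered the first two questions negatively, with examples in dimension at most three, and asked whether monotonicity is restored by further hypotheses or in large dimension. Sample covariance matrices, the subject of \cite[Question~1.3]{CDY}, are not treated there. We know of no earlier result on that question outside the complex Gaussian case.

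In this paper we answer both the original question and its large-dimension form for square sample covariance matrices whose real or complex entries are regular in the sense defined below. The answers are no and yes, respectively. The difficulty in the second is one of precision. Consecutive energies differ by roughly $n^{-3}$, both spectral edges contribute at leading order, and the energy is sensitive to arbitrarily small scales. Limit theorems for local statistics, such as \cite{BenArousPeche,TaoVuHard}, are therefore not enough. The edge expansions of \cite{Bornemann,FRS} and the recent monotonicity theorems for moments in \cite{BaslingkerDan,Hutnik} concern the classical Gaussian and Laguerre ensembles.

Here is the setting. For a probability measure $\mu$ on $\R$ with finite first moment, put
\[
 \cE(\mu)\overset{\mathrm{def}}{=}\iint\log\frac1{|x-y|}\,\mu(\dd x)\mu(\dd y),
 \qquad
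 \cF_+(\mu)\overset{\mathrm{def}}{=}\int x\,\mu(\dd x)+\cE(\mu).
\]
Among measures on $[0,\infty)$, the minimum of $\cF_+$ is $3/2$. It is attained at the Marchenko--Pastur law, with density $(2\pi)^{-1}\sqrt{(4-x)_+/x}$. We write $\mu_{\bA}$ for the empirical spectral distribution of a matrix $\bA$.

Let $\F=\R$ or $\C$. We call an $\F$-valued random variable $\sX$ \emph{regular} if $\E\sX=0$, $\E|\sX|^2=1$, all its moments are finite, and it has a density with respect to Lebesgue measure on $\F$ that belongs to $L^{1+\gamma}(\F)$ for some $\gamma>0$. Let $\bM_n$ be an $n\times n$ matrix of independent copies of $\sX$, and set
\[
 \nu_n\overset{\mathrm{def}}{=}\E[\mu_{\bM_n\bM_n^*/n}],
 \qquad
 \cF_n\overset{\mathrm{def}}{=}\cF_+(\nu_n).
\]
Some continuity assumption is needed, since an atom in the entry law makes every $\cF_n$ infinite. Question~1.3 of \cite{CDY} asks whether $\cF_n\searrow3/2$. For standard complex Gaussian entries, the exact formula of \cite[Theorem~1.3]{CDY} gives
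\begin{equation}\label{EqLUE}
 \cF_n=\frac32+\frac1{12n^2}+O(n^{-4}).
\end{equation}

\subsection{Main results}

Our main theorem expands the energy to all orders for every regular entry law. This determines the eventual sign of each finite difference. Write $\Delta\cF_n=\cF_{n+1}-\cF_n$.

\begin{thm}\label{ThmMain}
Let $\sX$ be regular, and put $m_4=\E|\sX|^4$ and $\vartheta=|\E\sX^2|$. Then $\cF_n$ is finite for all $n\geq1$, and there are real numbers $a_j,b_j$ such that, for every $m\geq1$,
\begin{equation}\label{EqExpansion}
 \cF_n=\frac32+\sum_{j=0}^{m-1}\frac{a_j+b_j\log n}{n^{2+j/3}}
 +O\left(\frac{\log n}{n^{2+m/3}}\right),\qquad n\to\infty.
\end{equation}
If $\F=\C$, then $\vartheta<1$ and
\[
 b_0=0,\qquad
 a_0=\frac1{12}+\frac{(m_4-2)^2}{4}
 +\frac14\left(\log\frac1{1-\vartheta^4}-\vartheta^4\right).
\]
If $\F=\R$, then, for an absolute constant $c_{\R}$,
\[
 b_0=\frac16,\qquad a_0=c_{\R}+\frac{(m_4-2)^2}{4}.
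\]
In both cases, for each fixed $k\geq1$,
\begin{equation}\label{EqDifferences}
 (-1)^k\Delta^k\cF_n\sim(k+1)!\,\frac{a_0+b_0\log n}{n^{k+2}}.
\end{equation}
In particular, $(\cF_n)$ is strictly decreasing and strictly convex for all sufficiently large $n$.
\end{thm}

Thus the Gaussian value $1/12$ is the smallest leading coefficient among regular complex laws. It is attained exactly when $\E\sX^2=0$ and $\E|\sX|^4=2$. We do not evaluate $c_{\R}$.

The second theorem shows that a threshold is needed and that it must depend on the entry law. Its proof adapts the two constructions of \cite{Assiotis}.

\begin{thm}\label{ThmCounter}
Let $\F=\R$ or $\C$. There is a regular law for which $\cF_1<\cF_2$. Moreover, for every $n_0\geq3$ there is a regular law, a mixture of two Gaussians, for which
\[
 \cF_2<\cF_3<\dots<\cF_{n_0}.
\]
\end{thm}

The proof of Theorem~\ref{ThmMain} begins by showing that, up to any prescribed power of $1/n$, the energy depends on only finitely many moments of the regular law $\sX$. We exchange entries one at a time, as in \cite{TaoVuFour}, but compare the unsmoothed logarithmic potentials. This is possible because each entry enters a Schur complement added to a bilinear form in the rest of its row and column, and that form does the smoothing. We may then replace $\sX$ by a variable with a Gaussian component of fixed size.

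For such entries we derive an integral formula for the mean Stieltjes transform, in two variables if $\F=\C$ and three if $\F=\R$. The derivation is in the spirit of \cite{CES,FyodorovStrahov}, and its saddle-point analysis is in the spirit of \cite{BenArousPeche,Johansson}. The non-Gaussian part of the matrix enters only through analytic linear statistics. We expand these to all orders by the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel \cite{CGTvH,CGvH}.

Finally, the excess energy is essentially the area integral of the squared error in the Stieltjes transform. The error oscillates with $n$, which could destroy monotonicity, but the oscillations disappear on integration. The logarithms in \eqref{EqExpansion} come from the scales between each edge and the bulk. In the real case, the hard edge contributes $1/8$ to $b_0$ and the soft edge contributes $1/24$.

\section{Elementary logarithmic-energy estimates}\label{SectionElementary}

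Throughout, $N=2n$, and constants $C,c>0$ may depend on the entry laws. An \emph{expansion in powers of $h$} is an asymptotic series to all orders in integer powers of $h\to0$, finitely many of which may be negative. A standard Gaussian in $\F$ has unit variance and is circular if $\F=\C$.

It is convenient to work with symmetrised singular values. For an $n\times n$ matrix $\bY$, put
\[
 \bH_{\bY}=\begin{pmatrix}0&\bY\\ \bY^*&0\end{pmatrix},
 \qquad\text{and let}\qquad
 \rho_n=\E[\mu_{\bH_{\bM_n/\sqrt n}}].
\]
The measure $\rho_n$ is symmetric, has second moment one, and is mapped to $\nu_n$ by $x\mapsto x^2$. Factoring $x^2-y^2$ gives
\begin{equation}\label{EqSymmetrise}
 \cF_n=1+2\cE(\rho_n).
\end{equation}
Let $\sigma_\tau$ be the centered semicircle law of variance $\tau$, and let $\sigma=\sigma_1$. We use the following weak consequence of the local law of \cite{AEK} and the eigenvalue rigidity of \cite{BEKYY}. If the entries of $\sqrt n\,\bY$ are independent and centered, with unit variance and uniformly bounded moments of each order, then, for every $D$, with probability $1-O(n^{-D})$,
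\begin{equation}\label{EqWeakLaw}
 \|\bY\|\leq2+n^{-1/2},
 \qquad
 \sup_{I\text{ interval}}|\mu_{\bH_{\bY}}(I)-\sigma(I)|\leq n^{-1/2}.
\end{equation}

Our first lemma bounds the mass of short intervals. It shows that $\cF_n$ is finite for regular entries, and it will let us discard unlikely events.

\begin{lem}\label{LemWegner}
Let $\bM$ be an $n\times n$ matrix with independent entries in $\F$, and let $\rho=\E[\mu_{\bH_{\bM/\sqrt n}}]$.
\begin{enumerate}
\item[(i)] If each entry has one of two fixed regular laws with densities in $L^{1+\gamma}$, then $\rho(I)\leq Cn^4|I|^{\gamma/(2+2\gamma)}$ for every interval $I$.
\item[(ii)] If each entry is a constant plus $\delta$ times a standard Gaussian, then $\rho$ has a density bounded by $Cn^4/\delta$, with $C$ absolute.
\end{enumerate}
\end{lem}

\begin{proof}
The $k$th singular value $\lambda_k$ of $\bM$ is Lipschitz and has gradient of norm one almost everywhere. Hence, almost everywhere, one of its at most $2n^2$ real partial derivatives has modulus at least $1/(2n)$. Along a line in a coordinate direction, $\det(x-\bH_{\bM})$ is a polynomial of degree at most two, and it vanishes identically for only finitely many $x$. By the area formula, the points of the line at which $\lambda_k\in\sqrt nI$ and the derivative has modulus at least $1/(2n)$ form a set of length at most $4n^{3/2}|I|$. Summing over the directions proves (ii).

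For (i), assume $|I|\leq1$ and restrict the entry being varied to modulus at most $|I|^{-1/2}$. This costs probability at most $|I|$. Its remaining relevant values form a set of measure $O(n^{3/2}|I|^{1/2})$ in $\F$. Apply H\"older's inequality and sum over the directions.
\end{proof}

Next we write the excess energy as the mass of a positive measure, which can be studied one region at a time. Let $s_n(z)=\int(z-x)^{-1}\rho_n(\dd x)$, and let $s(z)=(z-\sqrt{z^2-4})/2$ be the same transform of $\sigma$. Put $v_{\mathrm{sc}}(x)=\int_2^{|x|}\sqrt{r^2-4}\,\dd r$ for $|x|>2$, and $v_{\mathrm{sc}}(x)=0$ otherwise. On the closed first quadrant $\mathscr Q$, define
\[
 \fm_n=\frac{N^2}{\pi}|s_n(z)-s(z)|^2\,\dd^2z+N^2v_{\mathrm{sc}}(x)\,\rho_n(\dd x).
\]

\begin{lem}\label{LemGap}
For regular entries, $n^2(\cF_n-3/2)=\fm_n(\mathscr Q)$.
\end{lem}

\begin{proof}
Put $\mu=\rho_n-\sigma$. As in \cite[Section~3]{Assiotis}, the identity $x^2/2-2\int\log|x-y|\,\sigma(\dd y)=1+v_{\mathrm{sc}}(x)$ gives $\cE(\rho_n)-1/4=\int v_{\mathrm{sc}}\,\dd\rho_n+\cE(\mu)$. Since $\mu$ has total mass zero, the formulas of Plancherel and Frullani give
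\[
 \frac1\pi\int_{\im z>\delta}|s_n-s|^2\,\dd^2z
 =\int_0^\infty e^{-2\delta k}|\widehat\mu(k)|^2\frac{\dd k}k
 =\iint\log\frac1{|x-y+2i\delta|}\,\mu(\dd x)\mu(\dd y).
\]
Let $\delta\downarrow0$, and use \eqref{EqSymmetrise} and the symmetry of $\rho_n$.
\end{proof}

The last lemma of this section will sum the contributions of the scales near an edge. It is a simple case of the singular asymptotics lemma of Br\"uning and Seeley \cite{BruningSeeley}.

\begin{lem}\label{LemCorner}
Let $E$ be a function on $(0,x_0]\times(0,1]$. Suppose that, for some integer $L$, the map $y\mapsto x^LE(x,y)$ is continuous with values in $C^\infty[0,x_0]$ and has an expansion in powers of $y$ in that space. Then, as $h\downarrow0$, the integral $\int_h^{x_0}E(x,h/x)\,\dd x/x$ has an asymptotic series in terms $h^j$ and $h^j\log h$, with $j\in\mathbb Z$ bounded below. If, in addition, the limits $E(x,0)$ and $E(0,y)$ are finite for all $x,y>0$, then
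\[
 \int_h^{x_0}\bigl[E(x,h/x)-E(x,0)\bigr]\frac{\dd x}x
 \longrightarrow\int_0^1\bigl[E(0,y)-E(0,0)\bigr]\frac{\dd y}y\in\R.
\]
\end{lem}

\begin{proof}
Expand in $y$, and then apply Taylor's formula in $x$ to the remainder. For each $m$ this gives finite sums
\[
 E(x,y)=\sum_{j<m}y^jf_j(x)+\sum_{j<m}x^jg_j(y)+O(x^my^m),
\]
with $x^Lf_j$ smooth and $g_j(y)=O(y^m)$. The first sum contributes the terms $h^j\int_h^{x_0}x^{-j-1}f_j(x)\,\dd x$, which are expanded by Taylor's formula. The second contributes
\[
 h^j\int_{h/x_0}^1y^{-j-1}g_j(y)\,\dd y=h^j\int_0^1y^{-j-1}g_j(y)\,\dd y+O(h^m).
\]
The remainder contributes $O(h^m\log(1/h))$. Under the additional hypothesis no negative powers of $x$ or $y$ occur. Hence $E(x,y)-E(x,0)-E(0,y)+E(0,0)=O(xy)$, which gives the limit.
\end{proof}

\section{Reduction to Gaussian-regularised entries}\label{SectionReduction}

We first check that any finite number of moments can be matched by a law with a Gaussian component. Moments of complex variables always mean mixed moments of the real and imaginary parts.

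\begin{lem}\label{LemMatching}
Let $\sX$ be regular and $K\geq2$. There are $t\in(0,1)$ and a finitely supported variable $\mathsf A$ in $\F$ such that $\mathsf A+\sqrt t\,\mathsf G$, with $\mathsf G$ an independent standard Gaussian, has the same moments as $\sX$ up to order $K$.
\end{lem}

\begin{proof}
On real polynomials of degree at most $K$, the functional $P\mapsto\E P(\sX)$ is strictly positive at every nonzero nonnegative $P$, because $\sX$ has a density. By duality it lies in the interior of the closed convex cone generated by point evaluations. It is therefore interior to the cone of their finite nonnegative combinations. The operator $T_tP=\E P(\cdot+\sqrt t\,\mathsf G)$ tends to the identity as $t\downarrow0$. For small $t$, the functional $P\mapsto\E(T_t^{-1}P)(\sX)$ is thus such a combination. It has total mass one, and we take it as the law of $\mathsf A$.
\end{proof}

The following estimate supplies the smoothing in the exchange argument. It combines decoupling, as in \cite{CTV}, with a comparison to sparse variables of the kind used in \cite{KKS}. For a matrix $B$ with singular values $\lambda_j$, put $\ell(B)=\sum_j\min(\lambda_j^2,1)$. The characteristic function $\varphi(\theta)=\E e^{i\re(\bar\theta\sX)}$ of a regular variable satisfies
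\begin{equation}\label{EqCramer}
 |\varphi(\theta)|^2\leq1-\delta+\delta e^{-|\theta|^2},\qquad\theta\in\F,
\end{equation}
for some $\delta\in(0,1)$, by nondegeneracy of the covariance and the Riemann--Lebesgue lemma.

\begin{lem}\label{LemBilinear}
Let the entries of the vectors $\mathbf r,\mathbf c$ be jointly independent and satisfy \eqref{EqCramer}. For every deterministic matrix $B$ over $\F$ and all measurable real functions $f_1,f_2$,
\[
 \left|\E\exp\bigl(if_1(\mathbf r)+if_2(\mathbf c)+i\re\mathbf r^*B\mathbf c\bigr)\right|
 \leq e^{-\delta^2\ell(B)/32}.
\]
\end{lem}

\begin{proof}
Two applications of the Cauchy--Schwarz inequality bound the fourth power of the left side by $\E e^{i\re\tilde{\mathbf r}^*B\tilde{\mathbf c}}$, where a tilde denotes the difference of two independent copies. Integration over $\tilde{\mathbf r}$ gives a product of factors $|\varphi|^2$. By \eqref{EqCramer}, this product can only increase when $\tilde{\mathbf r}$ is replaced by $P\mathbf g$. Here $P$ is diagonal with independent Bernoulli($\delta$) entries, and $\mathbf g$ is Gaussian with characteristic function $e^{-|\theta|^2}$. The same replacement then applies to $\tilde{\mathbf c}$. Integrating the two Gaussian vectors leaves at most
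\[
 \E\det\bigl(1+4(PBP')^*(PBP')\bigr)^{-1/2}\leq\E e^{-\ell(PBP')/2},
\]
with $P'$ an independent copy of $P$.

Let $B_1$ be obtained from $B$ by truncating its singular values at one. Then $\ell(PB)\geq\ell(PB_1)=\sum_kP_{kk}w_k$, where the squared row norms $w_k$ of $B_1$ lie in $[0,1]$ and sum to $\ell(B)$. Hence $\E e^{-a\ell(PB)}\leq e^{-a\delta\ell(B)/2}$ for $0<a\leq1$. Apply this once to $P$ and once to $P'$.
\end{proof}

We can now compare energies. Together with Lemma~\ref{LemMatching}, this reduces Theorem~\ref{ThmMain} to the laws studied in Section~\ref{SectionGaussian}.

\begin{lem}\label{LemComparison}
For all $D,\gamma>0$ there is $K$ with the following property. If two regular laws on $\F$ have densities in $L^{1+\gamma}$ and equal moments up to order $K$, then their energies satisfy $\cF_n-\cF_n'=O(n^{-D})$.
\end{lem}

\begin{proof}
We have
\[
 \cE(\rho_n')-\cE(\rho_n)=\iint\log|x-y|\,(\rho_n-\rho_n')(\dd y)\,(\rho_n+\rho_n')(\dd x).
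\]
Let $\bM$ have independent entries, each with one of the two laws, and put $\bH=\bH_{\bM/\sqrt n}$. It suffices to show that changing the law of one entry changes $\E\log|\det(x-\bH)|$ by $O(n^{-D-1})$, uniformly in $x\geq0$. We may assume that this is the $(1,1)$ entry, and we denote it by $\sX$. Lemma~\ref{LemWegner}(i) gives
\begin{equation}\label{EqLogSquare}
 \E\bigl(\log|\det(x-\bH)|-N\log(1+x)\bigr)^2\leq Cn^6,
\end{equation}
because $|\log(|x-y|/(1+x))|\leq\log^+(1/|x-y|)+C\log(2+|y|)$. Put $\kappa=n^{-1/5}$.

Suppose first that $x\geq2+\kappa$. Let $\bH_0$ be $\bH$ with $\sX$ set to zero. The events $\|\bH_0\|\leq2+\kappa/2$ and $|\sX|\leq n^{1/4}$ are independent. By \eqref{EqWeakLaw} and the moment assumption, they fail with probability smaller than every power of $1/n$. On these events, $(x-\bH_0)^{-1}(\bH-\bH_0)$ has rank at most two and norm $O(n^{-1/20})$. The logarithm of the determinant thus equals its Taylor polynomial of degree $K$ in $\sX,\bar\sX$, up to $O(n^{-K/20})$. Moment matching and \eqref{EqLogSquare} finish this case.

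Now let $x\leq2+\kappa$. Write $\bM=\left(\begin{smallmatrix}\sX&\mathbf r^*\\ \mathbf c&\sqrt n\,\bY'\end{smallmatrix}\right)$. Then $\det(x-\bH)=\det(x-\bH_{\bY'})\det S$, where the Schur complement $S$ is a $2\times2$ Hermitian matrix over $\F$. Given $\bY'$, the entry $S_{11}$ depends only on $\mathbf r$, the entry $S_{22}$ depends only on $\mathbf c$, and
\[
 -\sqrt n\,S_{12}=\sX+\mathbf r^*B\mathbf c,
 \qquad B=n^{-1/2}\,\bY'^*(x^2-\bY'\bY'^*)^{-1}.
\]
The matrix $S^{-1}$ is a block of $(x-\bH)^{-1}$. Apply Lemma~\ref{LemWegner}(i) to $\bH$ and to $\bH_{\bY'}$. For a suitable $C_1=C_1(D,\gamma)$, we get $\|S\|,\|S^{-1}\|\leq n^{C_1}$ outside an event of probability $O(n^{-2D-10})$. Multiplying by smooth cutoffs, we find a function $f$ that equals $\log|\det S|$ on this set, with $\|f\|_\infty=O(\log n)$ and $\|\widehat f\|_1\leq n^{C_2}$, where $C_2=C_2(D,\gamma)$. By \eqref{EqLogSquare} for both determinants,
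\[
 \E\log|\det S|=\E f(S)+O(n^{-D-1}).
\]
It remains to show that the exchange alters the characteristic function of $S$ by $O(n^{-C_2-D-1})$ uniformly.

Given $\bY'$, that characteristic function is $\varphi(\theta)$ times an expectation as in Lemma~\ref{LemBilinear}, with matrix $\bar\theta B$. Here $\theta$ is the frequency dual to $-\sqrt nS_{12}$. Only the factor $\varphi(\theta)$ is affected by the exchange. If $|\theta|\leq n^{-1/40}$, it changes by $O(n^{-K/40})$.

For larger $\theta$, consider the interval $[x,x+3\kappa]$ if $x\leq1$, and $[x-3\kappa,x]$ otherwise. By \eqref{EqWeakLaw} and interlacing, it contains at least $cn\kappa^{3/2}$ singular values $\lambda$ of $\bY'$, except with probability smaller than every power of $1/n$. Each gives a singular value $n^{-1/2}\lambda/|x^2-\lambda^2|\geq cn^{-1/2}/\kappa$ of $B$. Hence
\[
 \ell(\bar\theta B)\geq cn^{-1/20}\kappa^{-1/2}=cn^{1/20},
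 \qquad|\theta|\geq n^{-1/40},
\]
and Lemma~\ref{LemBilinear} makes both characteristic functions negligible. It is enough to take $K\geq40(C_2+D+1)$.
\end{proof}

\section{The expansion for Gaussian-regularised entries}\label{SectionGaussian}

Until the final proof of this section, $\sX=\mathsf A+\sqrt t\,\mathsf G$, where $t\in(0,1)$ is fixed and $\mathsf A$ is independent of $\mathsf G$, centered, and of variance $\tau=1-t$. We allow $\mathsf A$ to be either bounded or a multiple of a standard Gaussian. Thus
\[
 \bY=\bM_n/\sqrt n=\bA+\sqrt\varepsilon\,\bG,\qquad\varepsilon=t/n,
\]
where $\bG$ has standard Gaussian entries. Put $p=1$ if $\F=\C$, and $p=2$ if $\F=\R$.

\subsection{Analytic linear statistics}

The first ingredient describes how the law of $\mathsf A$ enters. Fix $J=[-R,R]$ with $R>2\sqrt\tau$, and put $\sL(f)=\Tr f(\bH_{\bA})-N\int f\,\dd\sigma_\tau$. Talagrand's inequality and Gaussian concentration give
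\begin{equation}\label{EqConcentration}
 \|F-\E F\|_{L^r}\leq C\sqrt r,\qquad r\geq1,
\end{equation}
for every convex $1$-Lipschitz function $F$ of $\sqrt n\,\bA$. This applies to $\sqrt n\|\bA\|$, and to $\sL(f)/2$ for convex $1$-Lipschitz $f$; see \cite{GuionnetZeitouni}. In view of \eqref{EqWeakLaw}, it follows that $\Prob(\|\bA\|>R)\leq Ce^{-cn}$. By conditioning, \eqref{EqConcentration} also holds for functions of $\sqrt n\,\bY$.

\begin{lem}\label{LemLinear}
Let $\cG\subset\{\|\bA\|\leq R\}$ satisfy $\Prob(\cG^c)\leq Ce^{-cn}$. For each $l\geq0$,
\[
 \E\bigl[\1_{\cG}\,e^{\sL(f)}\sL(g_1)\cdots\sL(g_l)\bigr]
\]
has an expansion in nonnegative powers of $1/n$. The expansion is uniform over functions that are holomorphic and uniformly bounded on a fixed complex neighbourhood of $J$. The same holds with $(\bA,\tau)$ replaced by $(\bY,1)$ and $R>2$.
\end{lem}

\begin{proof}
By Cauchy's formula applied to $f+\sum\theta_ig_i$, we may take $l=0$. Only the even part of $f$ matters. On $\cG$ we therefore have $\sL(f)=\sum_{k\geq1}f_k\sL_k$, where $|f_k|\leq Ce^{-ck}$ and $\sL_k$ is the statistic of the Chebyshev polynomial $T_{2k}(x/R)$.

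We use the following consequence of the Markov brothers' inequality, as in \cite{CGTvH}. If a polynomial $P$ has degree at most $d$ and $|P(1/n)|\leq M$ for all $n\geq2d^2$, then
\begin{equation}\label{EqMarkov}
 |P^{(j)}|\leq2M(4d^4)^j\quad\text{on }[0,1/(2d^2)],\qquad j\geq0.
\end{equation}
Indeed, $\sup|P'|\leq4d^4\sup|P|$ on this interval, and each of its points lies within $1/(8d^4)$ of one of the given points. Thus $\sup|P|\leq2M$, and we iterate.

Let $\Pi=\sL_{k_1}\cdots\sL_{k_r}$ and $d=\sum k_i$. Grouping the indices in the traces by their pattern of coincidences shows that $\E\Pi$ is a Laurent polynomial in $1/n$ with no power above $d$. For $n\geq2d^2$, \eqref{EqConcentration} applied to the norm gives $\|\Pi\|_{L^2}\leq(Cn)^d$. Hence $\E[\1_{\cG^c}|\Pi|]\leq Ce^{-c'n}$, uniformly in this range.

In particular, $\E\sL_k/n$ is bounded uniformly for $n\geq2k^2$. It tends to zero for fixed $k$, so it is a polynomial in $1/n$ of degree at most $k+1$ without constant term. By \eqref{EqMarkov}, $|\E\sL_k|\leq Ck^4$ for $n\geq2(k+1)^2$. On $J$, the function $T_{2k}(x/R)$ is a difference of convex $Ck^4$-Lipschitz functions. Thus \eqref{EqConcentration} gives $\|\1_{\cG}\sL_k\|_{L^r}\leq C\sqrt r\,k^4$. For smaller $n$ the same bound follows from $|\1_{\cG}\sL_k|\leq2N$. By H\"older's inequality,
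\[
 |\E[\1_{\cG}\Pi]|\leq M_\Pi\overset{\mathrm{def}}{=}(C\sqrt r)^r\prod_ik_i^4,\qquad n\geq1.
\]
It follows that $\E\Pi$ is a polynomial in $1/n$. By \eqref{EqMarkov}, its coefficients satisfy $|c_j|\leq C_jd^{4j}M_\Pi$, and
\[
 \Bigl|\E[\1_{\cG}\Pi]-\sum_{j<m}c_jn^{-j}\Bigr|\leq C_md^{4m}M_\Pi\,n^{-m}
\]
for $n\geq2d^2$. This also holds for $n<2d^2$, since then $d^4/n>1/2$. Multiply by $f_{k_1}\cdots f_{k_r}/r!$ and sum. The series of bounds converge because $d\leq r\prod k_i$.
\end{proof}

\subsection{An exact formula}

The second ingredient is the average over $\bG$ for fixed $\bA$. It involves a Bessel function of matrix argument. Let $\Sym$ be the space of real symmetric $p\times p$ matrices. For $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_p)$ with $\re\Omega_j>0$, put
\[
 \cK(\Omega)=\int_{b>0}e^{-\Tr\Omega(b+b^{-1}-2)}\frac{\dd b}{(\det b)^{(p+1)/2}}
 =\int_{\Sym}e^{-\Tr\Omega M^2}\mathcal J(M)\,\dd M,
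\]
where $M=b^{1/2}-b^{-1/2}$. In terms of the eigenvalues $m_j$ of $M$, the Jacobian $\mathcal J$ is $(1+m_1^2/4)^{-1/2}$ if $p=1$. If $p=2$, it is the divided difference of $m(1+m^2/4)^{-1/2}$ at $m_1,m_2$.

Rotating $M$ to $e^{i\theta}M$, with $|\theta|<\pi/2$, continues $\cK$ analytically to the region $\re(e^{2i\theta}\Omega_j)>0$. On the rotated space, $\mathcal J(M)\,\dd M$ has a bounded density in the eigenvalue coordinates. Therefore, locally uniformly in $\theta$,
\begin{equation}\label{EqKBound}
 |\cK(\Omega)|\leq C\Bigl(\min_j\re(e^{2i\theta}\Omega_j)\Bigr)^{-p/2}.
\end{equation}
Also, $\mathcal J$ is even and analytic near zero. Hence $h^{1/2-p}\cK(\Omega/h)$ has an expansion in nonnegative powers of $h\downarrow0$, locally uniformly in each of these regions.

For a compactly supported symmetric probability measure $\mu$, define
\[
 \phi_z^\mu(u)=\int\log(u-a)\,\mu(\dd a)+\frac{(u-z)^2}{2t},
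 \qquad
 q^\mu(u,u')=1-t\int\frac{\mu(\dd a)}{(u-a)(u'-a)}.
\]
Thus $q^\mu/t$ is the divided difference of $(\phi^\mu_z)'$. We write $I_k,K_k$ for the modified Bessel functions, and refer to \cite{Olver} for their asymptotics and those of the Airy function.

\begin{lem}\label{LemFormula}
Let $\bA$ be deterministic, let $\mu=\mu_{\bH_{\bA}}$, and let $n$ be large. For $\im z>0$ and $z'\in\C$,
\begin{multline}\label{EqFormula}
 \E\frac{\det(z'-\bH_{\bY})}{\det(z-\bH_{\bY})}
 =\frac{c_p}{\varepsilon^{2p}}\int_0^{i\infty}\dd u_0\int\dd u_1\cdots\dd u_p\;
 W\,Q\;e^{2z'u_0/\varepsilon}I_0\Bigl(\frac{2z'u_0}\varepsilon\Bigr)\\
 \times\cK\Bigl(-\frac{z\operatorname{diag}(u_1,\dots,u_p)}{p\varepsilon}\Bigr)
 \exp\Bigl(N\phi^\mu_{z'}(u_0)-\frac Np\sum_{j=1}^p\phi^\mu_z(u_j)\Bigr).
\end{multline}
Here $c_p$ depends only on $p$, the variables $u_1,\dots,u_p$ run in increasing order along $\R+i$, and $\cK$ is continued from $z\in i(0,\infty)$. We have $W=u_0u_1$ if $p=1$, and $W=u_0u_1u_2(u_2^2-u_1^2)$ if $p=2$. The factor $Q$ is symmetric in $u_1,\dots,u_p$, and
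\begin{equation}\label{EqQ}
 Q=\prod_{j=1}^pq^\mu(u_0,u_j)\,q^\mu(-u_0,u_j)+\frac{Q'}n,
\end{equation}
where $Q'$ is a fixed polynomial in $t$, $1/n$, the $u_j^2$, and finitely many integrals $\int a^{2k}\prod_{j=0}^p(u_j^2-a^2)^{-k_j}\mu(\dd a)$. Moreover, $Q\det(u_0-\bH_{\bA})$ is a polynomial in $u_0^2$.
\end{lem}

\begin{proof}
By the invariance of $\bG$, we may assume that $\bA$ is diagonal and nonnegative. First take $z=i\eta$ and $z'=i\eta'$ with $\eta,\eta'>0$. The ratio is then $\det(\eta'^2+\bY\bY^*)/\det(\eta^2+\bY\bY^*)$. With $U,V$ ranging over $\F^{n\times p}$,
\[
 \frac1{\det(\eta^2+\bY\bY^*)}
 =\pi^{-2n}\int e^{-\eta\Tr(U^*U+V^*V)-2i\re\Tr U^*\bY V}\,\dd U\dd V.
\]
Completing the square in $\bG$ produces the factor $\exp(-p\varepsilon\Tr U^*UV^*V)$. In the numerator, it replaces $\bA$ and $\bA^*$ by
\[
 B=\bA-ip\varepsilon UV^*,\qquad B'=\bA-ip\varepsilon VU^*.
\]
Let $y_0=|\eta'+\sqrt\varepsilon\,\mathsf g|^2$, with $\mathsf g$ a standard complex Gaussian. Then
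\[
 \E\det\bigl(\eta'^2+(B+\sqrt\varepsilon\,\bG)(B'+\sqrt\varepsilon\,\bG^*)\bigr)=\E\det(y_0+BB').
\]
Indeed, when $B\in\F^{n\times n}$ and $B'=B^*$, expansion in minors shows that both sides equal $\sum_{l,j}e_l\binom{n-l}j^2j!\,\varepsilon^j\eta'^{2(n-l-j)}$, where $e_l$ is the $l$th elementary symmetric function of the eigenvalues of $BB'$. Being polynomial, the identity extends to all complex pairs if $\F=\C$, and to those with $B'=B^{\mathsf T}$ if $\F=\R$. The density of $y_0$ is $\varepsilon^{-1}e^{-(y_0+\eta'^2)/\varepsilon}I_0(2\eta'\sqrt{y_0}/\varepsilon)$.

Fix $y_0$. For symmetric $p\times p$ matrices $a,b$ with $\re a>0$ and $b>0$, put
\[
 T(a,b)=\pi^{-2n}\int\det(y_0+BB')\,e^{-\Tr(aU^*U+bV^*V)-2i\re\Tr U^*\bA V}\,\dd U\dd V.
\]
The substitution $(U,V)\mapsto(Ub^{1/2},Vb^{-1/2})$ gives $T(a,b)=T(y,1)$, with $y=b^{1/2}ab^{1/2}$. This function is invariant under orthogonal conjugation of $y$, so we compute it for $y=\operatorname{diag}(y_1,\dots,y_p)$. Write $R_j=(y_j+\bA^2)^{-1}$ for $0\leq j\leq p$. Since $\left(\begin{smallmatrix}y_0&iB\\ iB'&1\end{smallmatrix}\right)$ differs from $\left(\begin{smallmatrix}y_0&i\bA\\ i\bA&1\end{smallmatrix}\right)$ by a matrix of rank at most $2p$,
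\begin{equation}\label{EqLowRank}
 \frac{\det(y_0+BB')}{\det(y_0+\bA^2)}
 =\det\begin{pmatrix}1-ip\varepsilon V^*\bA R_0U&p\varepsilon y_0V^*R_0V\\
 p\varepsilon U^*R_0U&1-ip\varepsilon U^*\bA R_0V\end{pmatrix}.
\end{equation}
The Gaussian weight in $T(y,1)$ has mass $\prod_{j\geq1}\det(y_j+\bA^2)^{-1/p}$. After normalisation it factorises over the columns, and the $j$th columns of $U$ and $V$ have joint covariance $p^{-1}R_j\left(\begin{smallmatrix}1&-i\bA\\-i\bA&y_j\end{smallmatrix}\right)$. Let $Q$ be the average of \eqref{EqLowRank}, and evaluate it by Wick's formula. Contracting each quadratic form with itself gives
\[
 \prod_{j=1}^p\Bigl[(1-\varepsilon\Tr\bA^2R_0R_j)^2-y_0y_j(\varepsilon\Tr R_0R_j)^2\Bigr].
\]
Every other pairing gives fewer traces than factors $\varepsilon$, and each trace contains an even power of $\bA$. With $y_j=-u_j^2$, this is \eqref{EqQ}. In particular, $T(y,1)$ is integrable over $y\in1+i\Sym$ for large $n$.

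Integrating out $V$ and the angular part of $U$, we can write $T(a,b)=\int_{\Sym}e^{-\Tr aP}g_b(P)\,\dd P$, where $P=U^*U$. The function $g_b$ is continuous, has polynomial growth, and vanishes outside the positive cone. For fixed $y_0$, the quantity we want is $\int e^{-\eta\Tr P}g_{\eta+p\varepsilon P}(P)\,\dd P$. Take $b=\eta+p\varepsilon P$ as the variable, ranging over all $b>0$, and recover $g_b$ by Laplace inversion on $\re a=b^{-1}$. Up to a constant depending on $p$, the result is the absolutely convergent integral
\[
 \varepsilon^{1-2p}\int_{1+i\Sym}\dd y\;T(y,1)\,e^{\Tr(y+\eta^2)/(p\varepsilon)}
 \int_{b>0}e^{-\eta\Tr(yb^{-1}+b)/(p\varepsilon)}\frac{\dd b}{(\det b)^{(p+1)/2}}.
\]
For diagonal $y$, the inner integral is $e^{-2\Tr\Omega}\cK(\Omega)$, with $\Omega=\eta\sqrt y/(p\varepsilon)$. This follows from the substitution $b\mapsto y^{1/4}by^{1/4}$ when $y>0$, and by continuation otherwise.

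Now pass to the ordered eigenvalues of $y$, integrate over $y_0$, and set $u_j=i\sqrt{y_j}$. We obtain \eqref{EqFormula} with $u_1,\dots,u_p$ on the hyperbola $\re u^2=-1$, $\im u>0$. An ordered integral of a holomorphic function is unchanged when the common path of its variables is deformed. Between the hyperbola and $\R+i$, the Gaussian factors and $\cK$ are bounded, and the inverse determinants decay as high powers. So we may move the path to $\R+i$. There the Gaussian decay and \eqref{EqKBound} permit analytic continuation in $z$ and $z'$.
\end{proof}

Let $s^{\bA}$ be the mean Stieltjes transform of $\bH_{\bY}$ given $\bA$. Applying $N^{-1}\partial_{z'}$ at $z'=z$ shows that $s^{\bA}(z)$ is given by the right side of \eqref{EqFormula}, with $z'=z$ and
\begin{equation}\label{EqInsertion}
 I_0\quad\text{replaced by}\quad(zI_0+u_0I_1)/t.
\end{equation}
This expression is continuous up to $\R\setminus\{0\}$.

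Near the positive axis it is useful to unfold the $u_0$-integral. Apart from $I_0$, the integrand in \eqref{EqFormula} is odd and entire in $u_0$, and $K_0(w)-K_0(e^{-i\pi}w)=-i\pi I_0(w)$. We may therefore integrate over any vertical line $\re u_0>0$, provided that
\begin{equation}\label{EqUnfold}
 (I_0,I_1)\quad\text{is replaced by}\quad\frac i\pi(K_0,-K_1).
\end{equation}

\subsection{The bulk and the two edges}

We now extract the form of $s_n$ near $[0,2]$. Choose $R<1+\tau$, which is possible because $2\sqrt\tau<1+\tau$. Let $\mathscr N$ be a small weakly open neighbourhood of $\sigma_\tau$ among symmetric probability measures on $J$, and put $\cG=\{\mu_{\bH_{\bA}}\in\mathscr N\}$. By \eqref{EqWeakLaw} and \eqref{EqConcentration}, $\Prob(\cG^c)\leq Ce^{-cn}$.

By Lemma~\ref{LemWegner}(ii), conditioning on $\cG$ changes the density of $\rho_n$ by an exponentially small amount in $L^1\cap L^\infty$. It therefore changes $s_n$ by such an amount in $L^2$ of each horizontal line, and $\fm_n$ by such an amount on bounded sets. Near $[0,2]$ we may thus write $s_n$ for $\E[s^{\bA}\mid\cG]$.

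Put $\Phi(z)=\int_0^z\sqrt{4-x^2}\,\dd x$. At each edge we use a conformal coordinate $\zeta$, a scale $\Lambda$, a step $\alpha$, and an oscillating factor $\mathsf e(\xi)$, where $\xi=\Lambda\zeta$:
\[
 \begin{array}{lllll}
 z=0:&\zeta=\Phi(z),&\Lambda=N,&\alpha=1,&\mathsf e(\xi)=e^{i\xi},\\[3pt]
 z=2:&\frac43\zeta^{3/2}=\int_2^z\sqrt{x^2-4}\,\dd x,&\Lambda=N^{2/3},&\alpha=\frac12,&
 \mathsf e(\xi)=\chi_0(\arg\xi)\,e^{\frac43\xi^{3/2}}.
 \end{array}
\]
Here $\chi_0$ is smooth, vanishes on $[0,\pi/2]$, and equals one on $[2\pi/3,\pi]$. Locally, $\mathscr Q$ corresponds to $0\leq\arg\zeta\leq\pi/2$ at the hard edge $0$, and to $0\leq\arg\zeta\leq\pi$ at the soft edge $2$.

\begin{lem}\label{LemLocal}
For sufficiently small $\mathscr N$ and $r_0>0$, the following hold for $z\in\mathscr Q\setminus\{0\}$.
\begin{enumerate}
\item[(i)] Near any point of $(0,2)$, we have $s_n=f_n+g_ne^{iN\Phi}+O(e^{-cn})$. The functions $f_n,g_n$ are holomorphic in a fixed disk, where they have uniform expansions in powers of $1/n$, and $g_n=O(1/n)$.
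\item[(ii)] At either edge, let $|\xi|\geq1$ and $|\zeta|\leq2r_0$. For every $D$, up to a uniform error $O(n^{-D})$, the function $s_n-s$ is a finite sum of terms
\[
 \Lambda^{\alpha j}\bigl(f(\zeta,\xi)+g(\zeta,\xi)\,\mathsf e(\xi)\bigr),\qquad j\in\mathbb Z.
\]
As functions of two independent variables, $f$ and $g$ do not depend on $n$, are continuous, and are holomorphic in $|\zeta|<3r_0$. They have expansions in powers of $\xi^{-\alpha}$, uniformly in $\zeta$ and $\arg\xi$.
\item[(iii)] At either edge, uniformly for bounded $\xi$, the function $(N/\Lambda)(s_n-s)$ has an expansion in nonnegative powers of $\Lambda^{-\alpha}$. Its limit depends only on $\F$, the edge, and $\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the superscript $\mu$ when $\mu=\sigma_\tau$.

\smallskip\noindent\emph{Saddle points.} With $u=m+\tau/m$ and $|m|>\sqrt\tau$,
\[
 \phi_z'(u)=\frac{m+m^{-1}-z}{t}.
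\]
The saddles $u_\pm$ thus correspond to $m=(z\pm i\sqrt{4-z^2})/2$. For $z\in[0,2)$ they are nondegenerate, and $u_\pm=\pm it$ at $z=0$. At $z=2$ they merge at $1+\tau$, where $\phi'''>0$. In the bulk,
\begin{equation}\label{EqAction}
 e^{N(\phi_z(u_-)-\phi_z(u_+))}=e^{iN\Phi(z)},\qquad q(u_-,u_+)=0.
\end{equation}
For the first identity, both sides equal one at $z=0$ and have logarithmic derivative $N(u_+-u_-)/t$. The second holds because $q/t$ is the divided difference of $\phi_z'$.

\smallskip\noindent\emph{Localisation.} Fix $x\in[0,2]$. Let $\Gamma$ be the image of the path on which $m$ follows $(-\infty,-1]$, the upper unit semicircle, and $[1,\infty)$. It stays away from $J$. Along $\Gamma$, the derivative $\phi_x'$ is real and increasing, and $\re u$ is increasing. Hence $\re\phi_x$ has a strict global minimum on $\Gamma$ at $u_+$. On the vertical line through $u_+$,
\[
 \frac{\partial\re\phi_x}{\partial\im u}=\im u\left(\int\frac{\sigma_\tau(\dd a)}{|u-a|^2}-\frac1t\right).
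\]
The bracket decreases in $|\im u|$ and vanishes at $u_\pm$, so these are the only maxima. If $x>0$, we use this line for $u_0$, with \eqref{EqUnfold}. If $x=0$, we keep the half-line in \eqref{EqFormula}. For $u_1,\dots,u_p$ we use $\Gamma+i\delta$, with $\delta>0$ small.

If some variable lies outside a fixed small neighbourhood of its saddles, the real part of the exponent is at most $-cN(1+\sum|u_j|^2)$. This persists for $z$ near $x$ and $\mu\in\mathscr N$, once $\delta$ and $\mathscr N$ are small. Only the part $|\im u_0|\leq\delta$ of a line meeting $J$ needs comment, since $Q$ has poles on $J$. Expand the finite-rank perturbation preceding \eqref{EqLowRank} in minors. Then $Q\det(u_0-\bH_{\bA})$ becomes a sum of $n^{O(1)}$ terms, with coefficients of polynomial size, each retaining all but boundedly many factors $u_0^2-\bA_{kk}^2$. Up to a polynomial factor it is therefore bounded by $|\det(\re u_0+i\delta-\bH_{\bA})|$, to which the preceding estimate applies.

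For $x>0$, the factors $e^wK_k(w)$, with $w=2zu_0/\varepsilon$, and $\cK$ are bounded. For $x=0$, \eqref{EqKBound} gives
\begin{equation}\label{EqHardBound}
 |e^w(zI_0(w)+u_0I_1(w))\cK|\leq C(n|z|)^{1-p/2}(1+|u_0|)^2e^{Cn|z||u_0|},
\end{equation}
which is harmless for small $z$. So we may restrict all variables to the saddle neighbourhoods, at a cost $O(e^{-cn})$. By compactness of $[0,2]$, one $\mathscr N$ serves for every $x$.

In these neighbourhoods we average over $\bA$. This replaces $\phi^\mu$ by $\phi$, and $Q$ by $\E[e^{\sL(f)}Q\mid\cG]$, where $f(a)=\log(u_0-a)-p^{-1}\sum_j\log(u_j-a)$. By Lemma~\ref{LemLinear}, this holomorphic function has a uniform expansion in powers of $1/n$, and
\begin{equation}\label{EqAmplitude}
 \E[e^{\sL(f)}Q\mid\cG]=\mathcal B\prod_{j=1}^pq(u_0,u_j)\,q(-u_0,u_j)+O(1/n).
\end{equation}
Here $\mathcal B$ is holomorphic and equals one when $u_0=\dots=u_p$, since then $f=0$.

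\smallskip\noindent\emph{The bulk.} For $x>0$, insert the expansions of $K_0$, $K_1$, and $\cK$. The amplitude is then $n^p$ times a holomorphic function with an expansion in nonnegative powers of $1/n$. If $p=2$, it is antisymmetric in $u_1,u_2$.

For $x\in(0,2)$, pass to Morse coordinates $v_j$ depending holomorphically on $z$, and straighten the paths. When $p=2$, the ordered integral becomes a Gaussian integral over a square, with weight $|v_1-v_2|$ and a holomorphic amplitude. For both values of $p$, Laplace's method gives a factor $n^{-p}$, and the terms of odd degree vanish. The choices $u_0\approx u_+$ and $u_0\approx u_-$ yield the two terms in (i). The leading coefficient of $g_n$ vanishes by \eqref{EqAction} and \eqref{EqAmplitude}.

\smallskip\noindent\emph{The soft edge.} All variables now lie near $1+\tau$, and $\cK$ is continued to a full neighbourhood by taking $2\theta=3\pi/4$. The change of variables of Chester, Friedman, and Ursell \cite{CFU} turns $\phi_z(u)$ into $v^3/3-\zeta v$ plus a function of $z$, which cancels in \eqref{EqFormula}. By the strict extremal properties above, the $v_0$-path joins the valleys around the directions $-\pi/3$ and $\pi/3$. The common path of the other variables joins those around $2\pi/3$ and $0$.

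By \cite{CFU}, for every $m$ and uniformly over bounded holomorphic amplitudes, the $v_0$-integral equals
\[
 \sum_{k<m}N^{-k}\bigl(N^{-1/3}c_k\Ai(\xi)+N^{-2/3}c_k'\Ai'(\xi)\bigr)
 +O\bigl(N^{-m}|e^{-\frac23\xi^{3/2}}|\bigr).
\]
The coefficients are linear in the amplitude and holomorphic in $\zeta,v_1,\dots,v_p$. For the other variables, use the two rays from $\sqrt\zeta$ with directions $4\pi/5$ and $-\pi/8$, joined to the endpoints inside the valleys. With $h=v-\sqrt\zeta$,
\[
 v^3/3-\zeta v=-\tfrac23\zeta^{3/2}+\sqrt\zeta\,h^2+h^3/3.
\]
On these rays the last two terms have real parts at least $c|\zeta|^{1/2}|h|^2$ and $c|h|^3$, for all $0\leq\arg\zeta\leq\pi$.

Divide the amplitude by $(v_j^2-\zeta)^{3m}$ in each variable. The remainder is a polynomial in the $v_j$, antisymmetric if $p=2$, with coefficients holomorphic in $\zeta$. Replacing the amplitude by this remainder and extending the rays to infinity costs $O(N^{-m}|e^{\frac23\xi^{3/2}}|)$. Now rescale the $v_j$ by $N^{-1/3}$. To any prescribed order, $s_n$ is a finite sum of terms
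\begin{equation}\label{EqSoftTerms}
 N^{j/3}c(\zeta)\Ai^{(k)}(\xi)\int P(v_1,\dots,v_p)
 \exp\Bigl(-\frac1p\sum_{l=1}^p(v_l^3/3-\xi v_l)\Bigr)\dd v_1\cdots\dd v_p,
\end{equation}
where $k\in\{0,1\}$, $c$ is holomorphic, $P$ is a polynomial with the same symmetry, and the integral is ordered.

For large $\xi$, expand the cubic terms about $v_l=\sqrt\xi$. The resulting Gaussian integrals vanish in odd degree if $p=1$. If $p=2$, they vanish in even degree, by the symmetry $(h_1,h_2)\mapsto(-h_2,-h_1)$. So the integral in \eqref{EqSoftTerms} is $\xi^{1/4}e^{\frac23\xi^{3/2}}$ times a function with an expansion in powers of $\xi^{-1/2}$. By the connection formula for the Airy function,
\[
 \xi^{1/4}e^{\frac23\xi^{3/2}}\Ai^{(k)}(\xi)=f(\xi)+g(\xi)\,\mathsf e(\xi),
\]
where $f$ and $g$ also have such expansions. Finally, $s=c_1(\zeta)+\Lambda^{-1/2}\xi^{1/2}c_2(\zeta)$ with $c_1,c_2$ holomorphic. This proves (ii). For bounded $\xi$, Taylor expansion of $c(\xi/\Lambda)$ in \eqref{EqSoftTerms} gives an expansion in powers of $N^{-1/3}$.

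To find its first term, use that \eqref{EqFormula} equals one at $z'=z$. Thus $s_n-1$ is obtained by inserting $(z-t-u_0K_1/K_0)/t$ in the averaged, unfolded integral. Rescale all $u_j-(1+\tau)$ by $n^{-1/3}$. The inserted factor has order $n^{-1/3}$, and \eqref{EqAmplitude} has order $n^{-p/3}$ because $q(1+\tau,1+\tau)=0$. In both, the $O(1/n)$ corrections are of smaller order. The differentials and $W$ contribute $n^{-2p/3}$, and the prefactor contributes $n^p$. By dominated convergence, $n^{1/3}(s_n-1)$ has a limit. This limit involves the law of $\mathsf A$ only through the value $\mathcal B=1$. It therefore equals the limit for Gaussian $\mathsf A$, in which case $\sX$ is a standard Gaussian whatever the value of $t$. This proves (iii).

\smallskip\noindent\emph{The hard edge.} All variables now lie near the nondegenerate saddle $it$. In the arguments of the Bessel functions, write $Nz=\xi\cdot(z/\zeta)$. The second factor is holomorphic in $\zeta$ and close to $1/2$, so we may treat $\xi$ as a separate parameter.

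For $|\xi|\geq1$, the argument of $w'=-2zu_0/\varepsilon$ lies in a small neighbourhood of $[-\pi/2,0]$. There,
\[
 e^{-w'}I_k(w')=w'^{-1/2}\bigl(\iota_k(w')+e^{-2w'}\tilde\iota_k(w')\bigr),
\]
where $\iota_k,\tilde\iota_k$ are holomorphic and have expansions in nonnegative powers of $1/w'$. The factor $e^{-2w'}$ changes $e^{N\phi_z(u_0)}$ into $e^{N\phi_z(-u_0)}$. Including $\cK$, both resulting amplitudes are $n^{2p}$ times functions bounded uniformly in $|\xi|\geq1$. Their coefficients in $1/n$ are holomorphic in $\zeta,u_0,\dots,u_p$ and have expansions in integer powers of $1/\xi$. Laplace's method applies as in the bulk, uniformly in $\zeta$ and $\xi$. By \eqref{EqAction}, the two exponential factors are $1$ and $e^{i\xi}$. Since $s$ continues holomorphically across $0$, this proves (ii).

For bounded $\xi$, use the phase $\phi_0$ and leave all dependence on $z$ in the amplitude. By \eqref{EqHardBound}, the amplitude is $O(n^{2p})$ uniformly as $\xi\to0$. Laplace's method gives a uniform expansion in powers of $1/n$, starting a priori at $n^p$. To identify its first term, carry out the same expansion before averaging, with phase $\phi_0^\mu$. By \eqref{EqQ}, uniformly for $\mu=\mu_{\bH_{\bA}}\in\mathscr N$,
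\[
 s^{\bA}=\sum_{k=0}^pn^kC_k(\xi,\mu)+O(1/n).
\]
The $C_k$ are bounded, continuous in $\xi\neq0$ and $\mu\in\mathscr N$, and otherwise independent of $\bA$ and $n$.

The product formula for a determinant in terms of successive distances between rows and spans gives $\E_{\bG}\log|\det\bY|\geq\E\log|\det(\sqrt\varepsilon\,\bG)|\geq-Cn$. Since $\|\bA\|\leq R$, the conditional mean spectral mass of $[-\delta,\delta]$ is therefore at most $C/\log(1/\delta)$. Hence $s^{\bA}=o(n)$ for fixed $\xi$ with $\im\xi>0$. Every $\mu\in\mathscr N$ is a limit of measures $\mu_{\bH_{\bA}}$ with deterministic $\bA$. It follows successively that $C_p,\dots,C_1$ vanish identically. Thus $s_n\to C_0(\xi,\sigma_\tau)$, whatever the law of $\mathsf A$. Taking $\mathsf A$ Gaussian again completes the proof of (iii).
\end{proof}

\subsection{Summation over scales and conclusion}

It remains to integrate these descriptions. For the constants we need the known first correction to the Marchenko--Pastur law. The bias formula of Najim and Yao \cite{NajimYao}, specialised to square matrices with identity covariance and written in our variables, states that away from the spectrum
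\begin{equation}\label{EqBias}
 n(s_n-s)\longrightarrow s^{(1)}=\frac{s^2}{1-s^2}\,\mathcal R(s),
 \qquad
 \mathcal R(s)=(m_4-2)s^3+\frac{\vartheta^4s^7}{1-\vartheta^2s^4}.
\end{equation}
Put $\fm_\infty=\frac4\pi|s^{(1)}|^2\dd^2z$.

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Finiteness follows from Lemma~\ref{LemWegner}(i). We first prove \eqref{EqExpansion} for the laws of this section, using Lemma~\ref{LemGap}. Let $\psi$ be smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Take a smooth partition of unity on $\mathscr Q$ consisting of the two edge functions $\psi(|\zeta|/r_0)$, finitely many functions supported in the disks of Lemma~\ref{LemLocal}(i), and one function supported at distance at least $2\delta>0$ from $[0,2]$.

\smallskip\noindent\emph{Away from the spectrum.} Write
\[
 s_n(z)-s(z)=\frac1{z^2}\int\frac{zx}{z-x}\,(\rho_n-\sigma)(\dd x).
\]
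The integrand is holomorphic and bounded near $[-2-\delta,2+\delta]$, uniformly in $z$. Lemma~\ref{LemLinear}, applied to $\bY$, expands the contribution of the event $\|\bY\|\leq2+\delta$, with coefficients and errors carrying the factor $|z|^{-2}$. The complementary event contributes a density $\rho''=O(n^4)$ with exponentially small second moment. Thus $x\rho''(x)$ is exponentially small in $L^2(\R)$, and so is its Stieltjes transform on each horizontal line. With the remaining factor $1/z$, it is negligible in $L^2(\dd^2z)$ on this region. The $v_{\mathrm{sc}}$ term is also exponentially small. So this part of $\fm_n$ has an expansion in powers of $1/n$ and converges to the corresponding part of $\fm_\infty$.

\smallskip\noindent\emph{The bulk.} Insert Lemma~\ref{LemLocal}(i) in $|s_n-s|^2$, and use $\Phi$ as the coordinate. The cross terms carry $e^{\pm iN\re\Phi-N\im\Phi}$. Integration by parts in $\re\Phi$ makes them smaller than every power of $1/n$. The terms carrying $e^{-2N\im\Phi}$ have expansions in powers of $1/n$ by Watson's lemma, and the remaining terms can be integrated directly. Comparison with \eqref{EqBias} for $\im z>0$ gives $f_n=s+s^{(1)}/n+O(n^{-2})$. Since $g_n=O(1/n)$, these parts of $\fm_n$ also converge to those of $\fm_\infty$.

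\smallskip\noindent\emph{The edges.} With $\omega(u)=-u\psi'(u)$, we have
\begin{equation}\label{EqScales}
 \int\psi(|\zeta|/r_0)\,\dd\fm_n=\int\psi(|\xi|)\,\dd\fm_n+\int_{1/\Lambda}^{r_0}e_n(r)\frac{\dd r}r,
 \quad e_n(r)=\int\omega(|\zeta|/r)\,\dd\fm_n.
\end{equation}
For $x>2$, the density of $\rho_n$ is $-\pi^{-1}\im(s_n-s)$, and $Nv_{\mathrm{sc}}=\frac43\xi^{3/2}$. Hence, in the variable $\xi$, both parts of $\fm_n$ are expressed through $(N/\Lambda)(s_n-s)$ with no further power of $n$. By Lemma~\ref{LemLocal}(iii), the first term on the right of \eqref{EqScales} has an expansion in powers of $h=\Lambda^{-\alpha}$, with a limit depending only on $\F$.

In $e_n(r)$, insert Lemma~\ref{LemLocal}(ii) and substitute $\zeta=r\hat\zeta$, so that $1\leq|\hat\zeta|\leq2$. The error is $O(n^{2-D})$, since $s_n$ is bounded in $L^1_{\mathrm{loc}}(\dd^2z)$. Regard $x=r^\alpha$ and $y=(\Lambda r)^{-\alpha}$ as independent variables. The explicit powers of $N$ and $\Lambda$ are integer powers of $xy=h$, and the remaining integrals are smooth in $x\in[0,r_0^\alpha]$.

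As $y\downarrow0$, these integrals and all their $x$-derivatives have expansions in powers of $y$. Indeed, $\mathsf e$ is exponentially small except near the part of the real axis inside the spectrum. There the argument used for the bulk applies, with $\hat\zeta$ or $\hat\zeta^{3/2}$ as the coordinate and $y^{-1}$ or $y^{-3}$ as the large parameter. Thus $e_n(r)=E(x,y)+O(n^{2-D})$, with $E$ as in Lemma~\ref{LemCorner}. Since $D$ is arbitrary, \eqref{EqScales} has an asymptotic series in $n^{-j/3}$ and $n^{-j/3}\log n$.

For fixed $r$, the two preceding steps give $e_n(r)\to\int\omega(|\zeta|/r)\,\dd\fm_\infty$, which identifies $E(x,0)$. For fixed $\Lambda r$, Lemma~\ref{LemLocal}(iii) shows that $E(0,y)$ is finite and depends only on $\F$. Apply the second part of Lemma~\ref{LemCorner} and add up all the pieces. We obtain
\begin{equation}\label{EqLeading}
 n^2\Bigl(\cF_n-\frac32\Bigr)=\int_{\mathscr Q}\chi_n\,\dd\fm_\infty+C_{\F}+o(1),
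\end{equation}
where $C_{\F}$ depends only on $\F$, and $\chi_n$ is one minus the two cutoffs $\psi(|\xi|)$.

\smallskip\noindent\emph{The constants.} Since $z=s+1/s$, the map $s$ sends $\mathscr Q$ onto a quarter of the unit disk, and $\fm_\infty$ to $\frac4\pi|\mathcal R(s)|^2\dd^2s$. The monomials $s^{4l-1}$ are orthogonal there. If $\F=\C$, then $\vartheta<1$ because $\sX$ is not supported on a line, and
\[
 \fm_\infty(\mathscr Q)=\frac{(m_4-2)^2}4+\sum_{l\geq2}\frac{\vartheta^{4l}}{4l}.
\]
This vanishes for Gaussian entries, so \eqref{EqLUE} gives $C_{\C}=1/12$.

If $\F=\R$, then $\mathcal R(s)=(m_4-2)s^3+s^7/(1-s^4)$. The first summand contributes $(m_4-2)^2/4$. The cross term is integrable and has integral zero. The second summand has simple poles, with residues of modulus $1/4$, at the right-angled corners $s=-i$ and $s=1$. These are cut off at distances of order $n^{-1}$ and $n^{-1/3}$. Its contribution is therefore
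\[
 \frac4\pi\cdot\frac1{16}\cdot\frac\pi2\Bigl(1+\frac13\Bigr)\log n=\frac16\log n,
\]
plus an absolute constant and $o(1)$. In both cases \eqref{EqLeading} excludes positive powers of $n$ from the series for $\fm_n(\mathscr Q)$, and gives the stated $a_0$ and $b_0$.

\smallskip\noindent\emph{General entries.} Let $\sX$ be any regular variable, and fix $D$. Choose $K\geq4$ as in Lemma~\ref{LemComparison}, and then a matching law as in Lemma~\ref{LemMatching}. This law has a bounded density, which thus lies in $L^{1+\gamma}$, and it has the same $m_4$ and $\vartheta$. Its expansion describes $\cF_n$ up to $O(n^{-D})$. By uniqueness of asymptotic coefficients, the expansions obtained for different $D$ are consistent. This proves \eqref{EqExpansion}. Finally, take $m>3k$ there and apply $\Delta^k$ term by term to obtain \eqref{EqDifferences}.
\end{proof}

\section{The counterexamples below the threshold}

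The first example starts at equilibrium. The second uses the large kernel of a constant matrix. Both mechanisms are taken from \cite{Assiotis}.

\begin{proof}[Proof of Theorem~\ref{ThmCounter}]
Let $\sX$ have law $\sigma$ if $\F=\R$, and density $\sqrt{(4-|z|^2)_+}/(2\pi^2|z|)$ if $\F=\C$. Both laws are regular and give $\rho_1=\sigma$, so $\cF_1=3/2$. With positive probability all four entries of $\bM_2$ have real part larger than $3/2$, and then $\|\bM_2/\sqrt2\|>2$. Thus $\int v_{\mathrm{sc}}\,\dd\rho_2>0$, and Lemma~\ref{LemGap} gives $\cF_2>3/2$.

Next, let $\mathsf B$ be real, two-valued, centered, and of unit variance, taking a value $b\neq0$ with probability $1-\mathfrak p$. Let $\rho_{n,\delta}$ and $\cF_{n,\delta}$ correspond to the entry law $(\mathsf B+\delta\mathsf G)/\sqrt{1+\delta^2}$, which is regular for $\delta>0$. Fix $n$ and $\mathfrak p$. By Lemma~\ref{LemWegner}(ii), the density of $\rho_{n,\delta}$ is $O(1/\delta)$ as $\delta\downarrow0$. Since singular values are Lipschitz, we can couple variables $\mathsf Z_\delta$ with laws $\rho_{n,\delta}$ so that $\|\mathsf Z_\delta-\mathsf Z_0\|_{L^2}=O(\delta)$. Let $(\mathsf Z_\delta')$ be an independent copy. The two bounds show that
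\[
 \frac{\log(1/|\mathsf Z_\delta-\mathsf Z_\delta'|)}{\log(1/\delta)}
 \longrightarrow\1_{\{\mathsf Z_0=\mathsf Z_0'\}}
\]
in probability, and that the left side is bounded in $L^2$. By \eqref{EqSymmetrise},
\[
 \lim_{\delta\downarrow0}\frac{\cF_{n,\delta}}{2\log(1/\delta)}=\sum_x\rho_{n,0}(\{x\})^2.
\]
For $\delta=0$, all entries equal $b$ with probability at least $1-n^2\mathfrak p$. The symmetrised spectrum then has mass $1-1/n$ at zero and mass $1/(2n)$ at each of $\pm b\sqrt n$. As $\mathfrak p\downarrow0$, the last sum therefore tends to
\[
 \Bigl(1-\frac1n\Bigr)^2+\frac1{2n^2},
\]
which is strictly increasing for $n\geq2$. Given $n_0$, choose first $\mathfrak p$ and then $\delta$ sufficiently small.
\end{proof}

\end{document}
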